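\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Global convergence of consensus-based adaptive sampling\\ on non-convex residual landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence of the consensus-based adaptive sampling dynamics of Lyu and Lei on multi-modal landscapes. The existing analysis requires a quadratic residual and a Gaussian initial law, and we remove both restrictions. Suppose that the negative residual is smooth, has bounded Hessian and grows quadratically away from its global minimizer. It may have any number of local minima. Once the inverse temperature $\kappa_l$ of the weights exceeds a threshold, the mean-field dynamics has a unique steady state. This state lies within $O(\kappa_l^{-1})$ of the Laplace approximation at the global max-residual point, and it attracts every non-degenerate initial law with finite variance at an asymptotically sharp exponential rate. The threshold is independent of the initial law and polynomial in the dimension. The result extends to the Euler scheme, with an explicit step-size bias, and to finitely many walkers over exponentially many steps. For dissipative landscapes, a R\'enyi divergence gives convergence at all temperatures. An example shows that the growth condition cannot be weakened by a logarithmic factor.
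\end{abstract}

\section{Introduction}

The accuracy of a surrogate for a high-dimensional free energy surface depends on where the training data are placed. Ideally, new samples are drawn where the current residual is largest. In molecular systems, each value of the residual costs a restrained simulation and its gradient is unavailable. The consensus-based adaptive sampling (CAS) method of Lyu and Lei \cite{LL} was designed for this situation. It moves a group of walkers in a quadratic potential built from their residual-weighted mean and covariance. Since the drift is the \emph{inverse} of that covariance, a convergence proof has to exclude two failures: (I) collapse, in which the walkers contract inside a local well and no longer see the rest of the landscape; (II) loss of confinement, in which the weight is shared by distant wells and the restoring force nearly vanishes.

In this study, we determine the long-time behavior of CAS on landscapes with many wells. The known result \cite[Propositions 2.3 and 2.5]{LL} concerns a quadratic residual and a Gaussian initial law. In that case the mean-field moment equations are explicit, and their solutions converge exponentially. The convex and multi-modal cases are discussed in \cite{LL} without proof, although a residual typically has many peaks.

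Related theory exists for other consensus dynamics. For consensus-based sampling \cite{CHSV}, a locally attracting steady state near the Laplace approximation has been constructed in one dimension. For consensus-based optimization \cite{CCTT,FKR}, variants with non-vanishing noise admit an infinite-horizon analysis for non-convex objectives \cite{HKS,BDP,FHKM}. The drift coefficient of these variants is a fixed scalar, so they do not learn the curvature of the landscape and difficulty (II) does not arise. In \cite{BDP,FHKM} the parameters are also chosen after the initial law. Section \ref{sec:related} gives a closer comparison.

We address the two difficulties with two estimates that need no convexity. A Cram\'er--Rao bound keeps the spread of the walkers above a level independent of $\kappa_l$, which excludes (I). An almost monotone partition function bounds the weighted covariance in time average, which excludes (II). These estimates lead to the following results.
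\begin{itemize}
\item Theorem \ref{thm:main}, the main result, gives exponential convergence to a unique steady state at the \emph{global} max-residual point, in continuous and discrete time. One threshold for $\kappa_l$, polynomial in the dimension, serves all initial laws. To leading order, the asymptotic rate is that of the quadratic model, whatever the barriers between the wells.
\item Proposition \ref{prop:all} gives convergence to a Gaussian steady state at every pair of temperatures, also when there are several global max-residual points.
\item Proposition \ref{prop:walkers} carries the main result over to $N_w$ walkers, with a sampling error of order $\sqrt{\log n/N_w}$ over $n$ steps.
\end{itemize}
Proposition \ref{prop:counter} shows that the main result fails without the threshold or without quadratic growth.

\section{Methods}

\subsection{Sampling dynamics and assumptions}

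Let $f$ be the negative residual on $\R^M$, denoted $\mathcal L_{\mathcal N}^-$ in \cite{LL}. The target distribution is $q^*\propto e^{-\kappa_hf}$. Fix $\kappa_l,\kappa_h>0$ and put $\kappa=\kappa_l+\kappa_h$ and $\theta=\kappa_l/\kappa$. For a law $\rho$, let $b(\rho)$ and $S(\rho)$ be the mean and covariance of the reweighted law $\nu\propto e^{-\kappa_lf}\rho$, and set
\[
A(\rho)=(\kappa S(\rho))^{-1},\qquad a(\rho)=(A(\rho),b(\rho)).
\]
After the friction coefficient is absorbed into the unit of time, the mean-field CAS dynamics and its Euler scheme with step $\tau>0$ are
\begin{align}
\dd z_t&=-A_t(z_t-b_t)\,\dd t+\sqrt{2/\kappa_h}\,\dd W_t,\label{eq:sde}\\
z_{t+\tau}&=z_t-\tau A_t(z_t-b_t)+\sqrt{2\tau/\kappa_h}\,\xi_t,\qquad t=0,\tau,2\tau,\dots\label{eq:euler}
\end{align}
Here $\rho_t$ is the law of $z_t$, $(A_t,b_t)=a(\rho_t)$, and the $\xi_t$ are independent standard Gaussian vectors. Solutions of \eqref{eq:sde} are understood to have coefficients that are continuous in $t$. We call $\rho_0$ \emph{admissible} if it has a finite second moment and is not carried by an affine hyperplane. The second condition says exactly that $A(\rho_0)$ is defined.

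We treat both equations together and let $\tau=0$ refer to \eqref{eq:sde}. We write $D\varphi_t=(\varphi_{t+\tau}-\varphi_t)/\tau$ if $\tau>0$. If $\tau=0$, $D$ is the time derivative, taken as an upper right derivative when applied to a norm. The operator norm is $\|\cdot\|$, and the norm $|\cdot|$ of a tuple is the sum of the norms of its entries.

Our assumptions are as follows.
\begin{itemize}
\item[(A1)] $f\in C^2(\R^M)$, $\|\nabla^2f\|\le L$, and $\tau L\le2-\delta$ for some $\delta\in(0,1]$.
\item[(A2)] There are $\mu\in\R^M$ and $\ell>0$ with $f(z)\ge f(\mu)+\frac\ell2|z-\mu|^2$ for all $z$.
\item[(A3)] With $H=\Sigma^{-1}=\nabla^2f(\mu)$, there is a homogeneous quadratic map $T:\R^M\to\R^M$ such that $|T(z)|\le L'|z|^2$ and $|\nabla f(\mu+z)-Hz-T(z)|\le L'|z|^3$ for all $z$.
\end{itemize}
Under (A1) and (A2) we have $\ell I\preceq H\preceq LI$, and (A3) holds for some $L'$ whenever $f$ is $C^4$ near $\mu$. For arbitrary temperatures, we replace (A2) by the usual dissipativity condition:
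\begin{itemize}
\item[(A2$'$)] $z\cdot\nabla f(z)\ge\ell|z|^2-\ell'$ for all $z$, where $\ell>0$.
\end{itemize}
Like the quadratic model of \cite{LL}, these conditions make $f$ confining. A residual on a bounded domain should be thought of as extended by a confining wall. Whenever they are in force we normalize $\min f=0$, and under (A2) the proofs take $\mu=0$.

We use two kinds of constants, which may change from line to line. The letter $K$ denotes a number $CM^k$, where $k$ is an absolute constant and $C$ depends only on $\ell,L,L',\kappa_h,\delta$. Thus $K$ is independent of $\kappa_l$, $\tau$ and $\rho_0$. The positive constants $c_0,C_0,C_1,\dots$ may depend on all the data, including $\rho_0$, but not on time or on the number of walkers.

\subsection{A priori bounds on exploration and confinement}

Throughout this subsection we assume (A1) and one of (A2), (A2$'$). Put $y=z_0-\E z_0$ and $Y_t=\E|z_t|^2$. For a state $\chi=(\Phi,m,Q)$ with $Q\succeq0$, let $\rho[\chi]$ be the law of $\Phi y+m+Q^{1/2}\xi$, where $\xi$ is a standard Gaussian vector independent of $y$. We abbreviate $a(\chi)=a(\rho[\chi])$.

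\begin{lemma}\label{lem:rep}
For admissible $\rho_0$, the dynamics has a unique maximal solution. Its law is $\rho[\chi_t]$, where $\chi_0=(I,\E z_0,0)$ and
\begin{equation}\label{eq:state}
D\Phi=-A\Phi,\qquad Dm=-A(m-b),\qquad DQ=-AQ-QA+\tau AQA+\frac2{\kappa_h}I .
\end{equation}
Moreover, $Q_t\succ0$ for $t>0$, and $a(\chi)$ is $C^1$ on $\{Q\succ0\}$.
\end{lemma}

\begin{proof}
For given coefficients, \eqref{eq:sde} and \eqref{eq:euler} are linear and their solutions have the stated form. It therefore suffices to solve \eqref{eq:state} with $(A,b)=a(\chi)$.

Let $\mathcal F$ consist of the products of $e^{-\kappa_lf}$ with the monomials of degree at most two. Since $f$ grows quadratically and has bounded Hessian, each $\phi\in\mathcal F$ is bounded together with its first two derivatives. The derivatives of $\int\phi\,\dd\rho[\chi]$ in $\Phi,m,Q$ are $\E[\nabla\phi\,y^\top]$, $\E\nabla\phi$ and $\frac12\E\nabla^2\phi$. Hence this integral is $C^1$ on $\{Q\succ0\}$ and Lipschitz on $\{Q\succeq0\}$. The pair $a$ is a smooth function of these integrals wherever $S\succ0$, which is the case at $\chi_0$ and on $\{Q\succ0\}$.

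If $\tau>0$, then
\begin{equation}\label{eq:Qstep}
Q_{t+\tau}=B_tQ_tB_t+\sigma I\succeq\sigma I,\qquad B_t=I-\tau A_t,\quad\sigma=2\tau/\kappa_h,
\end{equation}
so every step is defined. If $\tau=0$, replace $Q$ by its positive part inside $a$ and apply the Picard--Lindel\"of theorem. Variation of constants gives $Q_t\succ0$ for $t>0$, so the replacement has no effect.
\end{proof}

We write $P_t=Q_t^{-1}$ and note that $|m_t|^2+\tr Q_t\le Y_t$. The next lemma excludes collapse.

\begin{lemma}\label{lem:collapse}
The solution is global, and $Q_t\succeq(1-e^{-2\theta Lt})(\kappa_hL)^{-1}I$. If $t_0$ is the first time with $\theta Lt_0\ge1$, then for $t\ge t_0$,
\begin{equation}\label{eq:upper}
-\nabla^2\log\rho_t\preceq P_t\preceq2\kappa_hL\,I,\qquad A_t\preceq2L\,I,\qquad\tau A_t\preceq(2-\delta)I .
\end{equation}
\end{lemma}

\begin{proof}
Let $t>0$ and $u=P_t(z_t-m_t-\Phi_ty)$. Differentiating the Gaussian mixture $\rho_t$ gives
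\begin{equation}\label{eq:score}
\nabla\log\rho_t(z)=-\E[u\mid z_t=z],\qquad\nabla^2\log\rho_t(z)=\Cov(u\mid z_t=z)-P_t\succeq-P_t .
\end{equation}
Write the reweighted density as $\nu_t=e^{-U}$. The functions $\rho_t$, $\nabla\rho_t$, $\nabla^2\rho_t$ and $|\nabla\rho_t|^2/\rho_t$ are bounded, so integration by parts gives
\[
\E_{\nu_t}[\nabla U\,(z-b_t)^\top]=I,\qquad\E_{\nu_t}[\nabla U\,\nabla U^\top]=\E_{\nu_t}\nabla^2U .
\]
The Cauchy--Schwarz inequality now yields the Cram\'er--Rao bound
\begin{equation}\label{eq:CR}
\kappa A_t=S(\rho_t)^{-1}\preceq\E_{\nu_t}\nabla^2U\preceq P_t+\kappa_lL\,I .
\end{equation}

Let $q_t=\lambda_{\min}(Q_t)$. We claim that
\begin{equation}\label{eq:q}
Dq_t\ge-2q_t\|A_t\|+2/\kappa_h\ge2\theta\,(\kappa_h^{-1}-Lq_t).
\end{equation}
For $\tau=0$, the function $q_t$ is locally Lipschitz, and almost everywhere $\dot q_t=e^\top\dot Q_te$ for a corresponding unit eigenvector $e$. For $\tau>0$, we have $BQB\succeq qB^2\succeq q(I-2\tau A)$. This proves the first inequality. The second follows from \eqref{eq:CR} and $\kappa_h^{-1}-\kappa^{-1}=\theta\kappa_h^{-1}$, and it is trivial at $t=0$.

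If $2\tau L\le1$, integrating or iterating \eqref{eq:q} gives $1-\kappa_hLq_t\le e^{-2\theta Lt}$. If $2\tau L>1$, then $q_t\ge\sigma>(\kappa_hL)^{-1}$ for $t>0$. The bounds on $P_t$ and $A_t$ follow. For $\tau>0$, \eqref{eq:Qstep} and \eqref{eq:CR} also give $\tau\|A_t\|\le(1-\theta)/2+\theta\tau L\le2-\delta$.

It remains to exclude explosion when $\tau=0$. Reweighting by a decreasing function of $f$ does not increase the mean of $f$. Hence
\[
|b_t|^2\le C_0(1+\E_{\nu_t}f)\le C_0(1+\E_{\rho_t}f)\le C_0(1+Y_t).
\]
Also $\dot Y_t\le\frac12b_t^\top A_tb_t+2M/\kappa_h$ and $\|\Phi_t\|\le1$, and $A_t$ is bounded above for $t$ away from $0$. By Gr\"onwall's lemma, $\chi_t$ cannot leave every compact subset of $\{Q\succ0\}$ as $t$ approaches a finite positive time.
\end{proof}

We turn to confinement. Denote the upper time average by
\[
\langle\varphi\rangle=\limsup_{t\to\infty}\frac1{t-t_0}\int_{t_0}^t\varphi_s\,\dd s,
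\]
where for $\tau>0$ the integrand is extended as a constant on each step $[s,s+\tau)$. The key estimate concerns the score of $\rho_t$ under the \emph{reweighted} law.

\begin{lemma}\label{lem:J}
The quantity $J_t=\E_{\nu_t}|\nabla\log\rho_t|^2$ satisfies $\langle J\rangle\le3\kappa_hLM$.
\end{lemma}

\begin{proof}
For fixed $y$ and $z$ and for $t\ge t_0$, put
\[
w_t=z-m_t-\Phi_ty,\qquad u=P_tw_t,\qquad v=A_t(z-b_t),\qquad\psi_t=\tfrac12w_t^\top P_tw_t .
\]
By \eqref{eq:state}, $Dw_t=-A_tw_t+v$. We first show the pointwise inequality
\begin{equation}\label{eq:psi}
D\psi_t\le-\frac{|u|^2}{3\kappa_h}+\frac{\kappa_h}2|v|^2 .
\end{equation}
If $\tau=0$, then $\dot P=PA+AP-2\kappa_h^{-1}P^2$. Thus $\dot\psi=u\cdot v-|u|^2/\kappa_h$, and Young's inequality gives \eqref{eq:psi}.

If $\tau>0$, then \eqref{eq:Qstep} and the Cauchy--Schwarz inequality give, for any vectors $w',w''$,
\[
(B_tw'+w'')^\top P_{t+\tau}(B_tw'+w'')\le w'^\top P_tw'+\sigma^{-1}|w''|^2 .
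\]
Take $w'=w_t-\frac\sigma3u$ and $w''=\frac\sigma3B_tu+\tau v$, so that $B_tw'+w''=w_{t+\tau}$. Since $P_t\preceq\sigma^{-1}I$ and $\|B_t\|\le1$,
\[
2\psi_{t+\tau}\le2\psi_t+\Bigl(-\frac23+\frac19+\frac29\Bigr)\sigma|u|^2+\frac{2\tau^2}\sigma|v|^2 .
\]
This is \eqref{eq:psi}.

Now let $\mathbb P$ be the law of $y$ and define
\[
\Gamma_t=\log\iint e^{-\kappa_lf(z)-\psi_t}\,\dd z\,\mathbb P(\dd y)\le\log\int e^{-\kappa_lf}\,\dd z<\infty .
\]
Let $\widetilde\E$ be expectation under the normalized integrand. This is the law of $(y,z_t)$ reweighted by $e^{-\kappa_lf(z)}$. Its $z$-marginal is $\nu_t$, and $\widetilde\E|u|^2\ge J_t$ by \eqref{eq:score}. We have $D\Gamma_t\ge-\widetilde\E D\psi_t$. For $\tau>0$ this is Jensen's inequality. For $\tau=0$ it is an equality, and we may differentiate under the integral because $(1+|u|^2)e^{-\psi_t}$ is bounded. Finally, $\widetilde\E|v|^2=\tr(A_tS(\rho_t)A_t)=\tr A_t/\kappa\le2LM/\kappa_h$. Hence
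\[
D\Gamma_t\ge\frac{J_t}{3\kappa_h}-LM .
\]
Average in time and use the upper bound on $\Gamma_t$.
\end{proof}

\begin{lemma}\label{lem:return}
Assume either (A2$'$), or (A2) with $\kappa_l\ge16\kappa_hL/\ell$. Then $\|\Phi_t\|\le C_0e^{-c_0t}$ and $\liminf_{t\to\infty}Y_t<\infty$. In the second case, $\liminf_{t\to\infty}Y_t\le R_0$ for a constant $R_0$ of type $K$.
\end{lemma}

\begin{proof}
Put $s_t=\E_{\nu_t}|z|^2$ and $r_t=\kappa s_t$. We first bound $\langle r\rangle$. Under (A2$'$), integration by parts gives
\[
M=\E_{\nu_t}[z\cdot(\kappa_l\nabla f-\nabla\log\rho_t)]\ge\kappa_l(\ell s_t-\ell')-\sqrt{s_tJ_t}.
\]
So $s_t\le C_0(1+J_t)$, and $\langle r\rangle<\infty$ by Lemma \ref{lem:J}.

Under (A2), let $p=2\kappa_hL$. By \eqref{eq:upper}, $\log\rho_t+\frac p2|z|^2$ is convex. Its tangent planes at $z$ and at $0$, together with $f\le\frac L2|z|^2$, give
\[
\E_{\nu_t}\log\rho_t\le\log\rho_t(0)+\sqrt{s_tJ_t}+\frac p2s_t,\qquad
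\int e^{-\kappa_lf}\dd\rho_t\ge\rho_t(0)\Bigl(\frac{2\pi}{p+\kappa_lL}\Bigr)^{M/2}.
\]
The unknown value $\rho_t(0)$ cancels when these are combined, and (A2) yields
\[
\E_{\nu_t}\log\nu_t\le\sqrt{s_tJ_t}+\frac{p-\kappa_l\ell}2s_t+\frac M2\log\frac{p+\kappa_lL}{2\pi}.
\]
The relative entropy of $\nu_t$ with respect to $\mathcal N(0,\frac2{\kappa_l\ell}I)$ is non-negative. So the left side is at least $\frac M2\log\frac{\kappa_l\ell}{4\pi}-\frac{\kappa_l\ell}4s_t$. Using $\sqrt{sJ}\le\frac p2s+\frac J{2p}$ and $8p\le\kappa_l\ell$, we obtain
\[
\frac{\kappa_l\ell}8s_t\le\frac{J_t}{2p}+\frac M2\log\frac{3L}\ell .
\]
Since $\kappa\le2\kappa_l$, Lemma \ref{lem:J} gives $\langle r\rangle\le\frac M\ell\bigl(12+8\log\frac{3L}\ell\bigr)$.

The rest of the proof is common to both cases. We have $A_t\succeq r_t^{-1}I$, and $\tau A_t^2\preceq(2-\delta)A_t$ by \eqref{eq:upper}. Thus $D|\Phi_te|^2\le-\delta r_t^{-1}|\Phi_te|^2$ for every vector $e$. By the Cauchy--Schwarz inequality, for large $t$,
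\[
\int_{t_0}^tr_s^{-1}\dd s\ge(t-t_0)^2\Big/\int_{t_0}^tr_s\,\dd s\ge c_0t .
\]
This proves the decay of $\Phi_t$.

For the second moment, write $|z|_A^2=z^\top Az$. Then
\begin{align*}
-2z^\top A(z-b)+\tau|A(z-b)|^2&\le-\delta|z-b|_A^2-2b^\top A(z-b)\\
&\le-\tfrac\delta2|z-b|_A^2+\tfrac2\delta|b|_A^2\le-\tfrac\delta4|z|_A^2+\tfrac3\delta|b|_A^2 .
\end{align*}
Taking expectations under $\rho_t$ and adding the contribution of the noise gives
\begin{equation}\label{eq:Y}
DY_t\le-\frac\delta4\lambda_{\min}(A_t)\,Y_t+\frac{6L}\delta|b_t|^2+\frac{2M}{\kappa_h},\qquad t\ge t_0 .
\end{equation}
Since $|b_t|^2\le r_t/\kappa_h$ and $Y_t\ge0$, averaging \eqref{eq:Y} bounds $\langle Y/r\rangle$. Therefore
\[
\liminf_{t\to\infty}Y_t\le\langle\sqrt Y\rangle^2\le\langle r\rangle\langle Y/r\rangle\le\frac{4\langle r\rangle}{\delta\kappa_h}\Bigl(\frac{6L}\delta\langle r\rangle+2M\Bigr).\qedhere
\]
\end{proof}

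\subsection{Convergence analysis}

Assume (A1)--(A3). By Lemma \ref{lem:return}, every solution becomes close to a Gaussian and keeps returning to a set that does not depend on $\rho_0$ or $\kappa_l$. Laplace's method is therefore needed only for Gaussians in this set. Define
\[
R=1+R_0+\frac8{\delta\ell}\Bigl(\frac{6L}\delta+\frac{2M}{\kappa_h}\Bigr),\qquad
\mathcal K=\bigl\{x=(m,Q):\ |m|^2+\tr Q\le R,\ \ Q\succeq(2\kappa_hL)^{-1}I\bigr\}.
\]
This set is compact and convex. We write $a(x)=(A(x),b(x))$ for the coefficients of $\mathcal N(m,Q)$.

\begin{lemma}\label{lem:laplace}
If $\kappa_l\ge K$, then for all $x,x'\in\mathcal K$,
\[
|a(x)-(H,0)|\le\frac K{\kappa_l},\qquad|a(x)-a(x')|\le\frac K{\kappa_l}|x-x'| .
\]
\end{lemma}

\begin{proof}
All implied constants are of type $K$. Put $\epsilon=\kappa_l^{-1/2}$, $P=Q^{-1}$ and $\eta=Pm$, so that $P,\eta=O(1)$. Under the reweighted law, $\zeta=z/\epsilon$ has density proportional to $e^{-U}$, where
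\[
U(\zeta)=\epsilon^{-2}f(\epsilon\zeta)-\epsilon\,\eta\cdot\zeta+\tfrac12\epsilon^2\zeta^\top P\zeta .
\]
For $\kappa_l\ge K$ we have $\frac\ell4|\zeta|^2-1\le U\le L|\zeta|^2+1$. Hence $\E e^{\ell|\zeta|^2/8}\le e^2(8L/\ell)^{M/2}$. By Markov's inequality, $\ell|\zeta|^2/8$ exceeds $2+\frac M2\log(8L/\ell)+s$ with probability at most $e^{-s}$. So $\E|\zeta|^6=O(1)$.

By (A3),
\[
\nabla U=H\zeta+\epsilon\,(T(\zeta)-\eta)+O\bigl(\epsilon^2(|\zeta|+|\zeta|^3)\bigr).
\]
We insert this into the identity $\E[\phi\nabla U]=\E\nabla\phi$ three times. The choice $\phi=1$ gives
\begin{equation}\label{eq:mean}
H\,\E\zeta=-\epsilon\,(\E T(\zeta)-\eta)+O(\epsilon^2)=O(\epsilon).
\end{equation}
The choice $\phi=\zeta_i\zeta_j$ then shows that all third moments are $O(\epsilon)$. Consequently $\E[(T(\zeta)-\eta)\zeta_i]=O(\epsilon)$, and $\phi=\zeta_i$ gives $H\,\E\zeta\zeta^\top=I+O(\epsilon^2)$. The first bound follows, because $b=\epsilon\,\E\zeta$, $A=\theta(\Cov\zeta)^{-1}$ and $\theta=1+O(\epsilon^2)$.

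Next, move along the segment from $x$ to $x'$ at unit speed. Then $\dot P,\dot\eta=O(1)$, and the derivative of $\E\phi(\zeta)$ is
\[
\Cov\bigl(\phi(\zeta),\ \epsilon\,\dot\eta\cdot\zeta-\tfrac12\epsilon^2\zeta^\top\dot P\zeta\bigr).
\]
This is $O(\epsilon)$ for $\phi=\zeta_i$. It is $O(\epsilon^2)$ for $\phi=\zeta_i\zeta_j$, since the first and third moments are $O(\epsilon)$. So the derivatives of $b$, $\Cov\zeta$ and $A$ are all $O(\epsilon^2)$.
\end{proof}

To state the main result, put
\[
Q_*=\kappa_h^{-1}\bigl(H-\tfrac\tau2H^2\bigr)^{-1},\qquad\lambda_\tau=\min\{\lambda_{\min}(H),\ 2/\tau-\lambda_{\max}(H)\}.
\]
For $\tau=0$, this means $\lambda_0=\lambda_{\min}(H)$, and $\mathcal N(\mu,Q_*)=\mathcal N(\mu,\kappa_h^{-1}\Sigma)$ is the Laplace approximation of $q^*$. In general, $\|I-\tau H\|=1-\tau\lambda_\tau$ and $\lambda_\tau\ge\min\{\ell,\delta L/2\}$.

\begin{theorem}\label{thm:main}
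Assume (A1)--(A3). There is a constant $K=C(\ell,L,L',\kappa_h,\delta)M^k$, with $k$ absolute, such that the following holds for all $\kappa_l\ge K$. The dynamics has exactly one admissible steady state. It is a Gaussian $\rho_\infty=\mathcal N(m_\infty,Q_\infty)$ with
\begin{equation}\label{eq:bias}
|m_\infty-\mu|+\|Q_\infty-Q_*\|\le K/\kappa_l .
\end{equation}
There is a rate $\Lambda>0$ with $\lambda_\tau-K/\kappa_l\le\Lambda<\lambda_\tau$ such that, for every admissible $\rho_0$ and all $t$, the quadratic Wasserstein distance satisfies
\[
W_2(\rho_t,\rho_\infty)\le
\begin{cases}C_0\,e^{-\Lambda t},&\tau=0,\\ C_0\,(1-\tau\Lambda)^{t/\tau},&\tau>0.\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Steady state.} The spectrum of $H-\frac\tau2H^2$ lies in $[\delta\ell/2,L]$. Hence $Q_*\succeq(\kappa_hL)^{-1}I$ and $\tr Q_*\le R/8$. By Lemma \ref{lem:laplace}, the continuous map
\[
x\mapsto\Bigl(b(x),\ \kappa_h^{-1}\bigl(A(x)-\tfrac\tau2A(x)^2\bigr)^{-1}\Bigr)
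\]
sends $\mathcal K$ into a ball of radius $K/\kappa_l$ around $(0,Q_*)$. For $\kappa_l\ge K$ this ball lies in the interior of $\mathcal K$. Brouwer's theorem gives a fixed point $x_\infty=(m_\infty,Q_\infty)$, which satisfies \eqref{eq:bias}. The state $\chi_\infty=(0,x_\infty)$ is stationary for \eqref{eq:state}, so $\rho_\infty$ is a steady state. Put $A_\infty=A(x_\infty)$.

\emph{Trapping.} Consider a state $\chi=(\Phi,x)$ with $x\in\mathcal K$ and $\|\Phi\|\le c_1$. By Lemma \ref{lem:rep}, $|a(\chi)-a(x)|\le C_0\|\Phi\|$. If $c_1$ is small enough, Lemma \ref{lem:laplace} shows that $(A,b)=a(\chi)$ satisfies
\begin{equation}\label{eq:near}
\|A-H\|+|b|\le\frac K{\kappa_l},\qquad\|A-A_\infty\|+|b-m_\infty|\le\frac K{\kappa_l}|x-x_\infty|+C_0\|\Phi\| .
\end{equation}
In particular, $A\succeq\frac\ell2I$ and $|b|\le1$ for $\kappa_l\ge K$.

By Lemma \ref{lem:return}, there is $t_1\ge t_0$ such that $Y_{t_1}<R$ and $\|\Phi_t\|\le c_1$ for all $t\ge t_1$. Whenever $t\ge t_1$ and $Y_t\le R$, we have $x_t=(m_t,Q_t)\in\mathcal K$. Then \eqref{eq:Y} and the choice of $R$ give $DY_t<\frac{\delta\ell}8(R-Y_t)$. Since $\tau\delta\ell/8\le1$, it follows that $Y_t\le R$ for all $t\ge t_1$. Thus \eqref{eq:near} holds from $t_1$ on.

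\emph{Contraction.} At any state as in \eqref{eq:near}, we have $A\succeq\lambda'I$ and $\|I-\tau A\|\le1-\tau\lambda'$, where $\lambda'=\lambda_\tau-K/\kappa_l>0$. With $E=Q-Q_\infty$, equation \eqref{eq:state} gives
\[
D(m-m_\infty)=-A(m-m_\infty)+A(b-m_\infty),\qquad DE=-AE-EA+\tau AEA+E',
\]
where $\|E'\|\le2\|Q_\infty\|\,\|A-A_\infty\|$. For $\tau=0$ this bound is immediate. For $\tau>0$, the new value of $E$ is $BEB+\tau E'$ with $\tau E'=BQ_\infty B-B_\infty Q_\infty B_\infty$, and both $B$ and $B_\infty=I-\tau A_\infty$ have norm at most one. By \eqref{eq:near},
\[
D|x-x_\infty|\le-(\lambda'-K/\kappa_l)|x-x_\infty|+C_1\|\Phi\|,\qquad D\|\Phi\|\le-\lambda'\|\Phi\| .
\]
In the norm $|\chi|_*=|x|+\kappa_lC_1\|\Phi\|$, these combine to
\begin{equation}\label{eq:contract}
D|\chi-\chi_\infty|_*\le-\Lambda|\chi-\chi_\infty|_*,\qquad\Lambda=\lambda'-(K+1)/\kappa_l .
\end{equation}
After enlarging the threshold, $\Lambda>0$. So $\chi_t\to\chi_\infty$ at the stated rate. Coupling through the same Gaussian vector gives
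\[
W_2(\rho_t,\rho_\infty)\le\|\Phi_t\|(\E|y|^2)^{1/2}+|m_t-m_\infty|+\sqrt M\,\|Q_t^{1/2}-Q_\infty^{1/2}\|\le C_0|\chi_t-\chi_\infty|_* .
\]
Taking any admissible steady state as $\rho_0$ proves uniqueness.
\end{proof}

\begin{remark}
The orders in Theorem \ref{thm:main} are sharp. For quadratic $f$ and Gaussian $\rho_0$, one has $Dm=-\theta H(m-\mu)$ \cite{LL}. So the leading term $\lambda_\tau$ cannot be increased, and for $\tau=0$ a loss of order $\kappa_l^{-1}$ does occur. For $M=1$ and smooth $f$, evaluating \eqref{eq:mean} at $x_\infty$ gives
\[
m_\infty-\mu=-\frac{f'''(\mu)}{2f''(\mu)^2\kappa_l}+O(\kappa_l^{-3/2}).
\]
The term $\frac\tau2H^2$ in $Q_*$ is the usual Euler bias. It is absent from \cite[Proposition 2.5]{LL}, whose proof drops the terms of second order in the step.
\end{remark}

\begin{remark}
The implementation in \cite{LL} keeps only the diagonal of the covariance, which corresponds to $A=(\kappa\diag S)^{-1}$. This matrix still satisfies $(\kappa\tr S)^{-1}I\preceq A\preceq\|(\kappa S)^{-1}\|I$ and $\tr(ASA)=\tr A/\kappa$. Apart from smoothness in $S$, these are the only properties of $A$ used before Lemma \ref{lem:laplace}. In that lemma $A$ becomes $\theta(\diag\Cov\zeta)^{-1}$. Hence Theorem \ref{thm:main} holds for this variant, with $H$ replaced by $(\diag\Sigma)^{-1}$ in $Q_*$ and $\lambda_\tau$.
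\end{remark}

\subsection{Convergence at arbitrary temperatures}

We now take $\tau=0$ and place no restriction on $\kappa_l$ and $\kappa_h$. For a Gaussian law $\mathcal N(m,Q)$, the dynamics reduces to $\dot x=X(x)$ on $\Omega=\{x=(m,Q):Q\succ0\}$. With $P=Q^{-1}$,
\[
X(x)=\bigl(Ad,\ \kappa_h^{-1}(GQ+QG)\bigr),\qquad d=b(x)-m,\quad G=P-\kappa_hA(x).
\]
This flow has a Lyapunov function on very general landscapes, namely
\[
F(x)=\log\int e^{-\kappa_lf}\,\dd\mathcal N(m,Q)+\frac\theta2\log\det Q .
\]
Let $\bar q\propto e^{-\kappa f}$ be a probability density and let $g_x$ be the density of $\mathcal N(m,(1-\theta)Q)$. Comparing exponents shows that
\begin{equation}\label{eq:renyi}
F(x)=\log\int\bar q^{\,\theta}g_x^{1-\theta}\,\dd z+\text{const}.
\end{equation}
Thus increasing $F$ means decreasing the R\'enyi divergence of order $\theta$ of $\bar q$ from $g_x$.

\begin{lemma}\label{lem:F}
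Let $f:\R^M\to(-\infty,\infty]$ be measurable with $0<\int e^{-\kappa f}<\infty$. Then $F$ and $X$ are real-analytic on $\Omega$, the sets $\{F\ge c\}$ are compact, and
\begin{equation}\label{eq:diss}
\nabla F\cdot X=\mathcal D:=\kappa_h^{-1}\bigl(|Pd|^2+\tr(GSG)\bigr).
\end{equation}
On each compact set, $|X|+|\nabla F|\le C_0\sqrt{\mathcal D}$. In particular, the zeros of $X$ are the critical points of $F$.
\end{lemma}

\begin{proof}
Since $e^{-\kappa_lf}\in L^{1/\theta}$, the Laplace transform $\int e^{-\kappa_lf+\eta\cdot z-z^\top Pz/2}\dd z$ is finite and positive for all $\eta$ and all $P\succ0$. It is therefore analytic there. Also $S\succ0$, because the reweighted law has a density. So $F$ and $X$ are analytic.

Differentiating the Gaussian density and using $\kappa_hAS=(1-\theta)I$ gives
\[
\nabla_mF=Pd,\qquad\nabla_QF=\tfrac12P\bigl(S+dd^\top-(1-\theta)Q\bigr)P=\tfrac12\bigl(GSP+Pdd^\top P\bigr).
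\]
As $\nabla_QF$ is symmetric,
\[
\nabla F\cdot X=d^\top PAd+\kappa_h^{-1}\tr\bigl[(GSP+Pdd^\top P)QG\bigr]=d^\top PAd+\kappa_h^{-1}\bigl(\tr(GSG)+d^\top GPd\bigr).
\]
Now $d^\top GPd=|Pd|^2-\kappa_hd^\top PAd$. The terms of indefinite sign cancel, which proves \eqref{eq:diss}. On a compact set, $\mathcal D\ge c_0(|d|^2+\|G\|^2)$, and the bounds on $X$ and $\nabla F$ follow from their formulas.

For compactness, take a sequence that leaves every compact subset of $\Omega$. By H\"older's inequality, the integral in \eqref{eq:renyi} is at most $\bar q(V)^\theta+g_x(V^c)^{1-\theta}$ for any Borel set $V$. Along a subsequence with $\lambda_{\min}(Q)\to0$, let $V$ be the slab of width $\lambda_{\min}(Q)^{1/4}$ centered at $m$ and normal to the corresponding eigenvector. Both terms tend to zero, the first because $\bar q$ is integrable. Along a subsequence with $|m|+\|Q\|\to\infty$, the $g_x$-mass of each fixed ball tends to zero, and we let $V$ be the complement of an arbitrarily large ball. In both cases $F\to-\infty$.
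\end{proof}

\begin{proposition}\label{prop:all}
Let $\tau=0$ and let $\kappa_l,\kappa_h>0$ be arbitrary. Assume one of the following:
\begin{itemize}
\item[(a)] (A1) and (A2$'$) hold, and $\rho_0$ is admissible;
\item[(b)] $f$ is as in Lemma \ref{lem:F}, and $\rho_0$ is a non-degenerate Gaussian.
\end{itemize}
Then there is a critical point $(m_\infty,Q_\infty)$ of $F$ such that $W_2(\rho_t,\mathcal N(m_\infty,Q_\infty))\le C_0(1+t)^{-c_0}$.
\end{proposition}

\begin{proof}
In case (a), Lemmas \ref{lem:collapse} and \ref{lem:return} show that $x_t=(m_t,Q_t)$ visits some compact set $\mathcal K_0\subset\Omega$ at arbitrarily late times. The set $\mathcal K_1=\{F\ge\min_{\mathcal K_0}F-1\}$ is compact. While $x_t\in\mathcal K_1$, the decay of $\Phi_t$ gives $|\dot x_t-X(x_t)|\le C_0e^{-c_0t}$. Hence
\begin{equation}\label{eq:Fdot}
\frac{\dd}{\dd t}F(x_t)\ge\mathcal D-C_0\sqrt{\mathcal D}\,e^{-c_0t}\ge\tfrac12\mathcal D-C_0e^{-2c_0t}.
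\end{equation}
After a sufficiently late visit to $\mathcal K_0$, the function $F$ can lose at most $1/2$, so $x_t$ stays in $\mathcal K_1$. In case (b), let $x_t$ be the mean and covariance of $\rho_t$. It solves $\dot x=X(x)$ exactly. It therefore exists globally, stays in $\mathcal K_1=\{F\ge F(x_0)\}$ and satisfies \eqref{eq:Fdot}.

In both cases $F(x_t)$ has a limit $F_\infty$. Put
\[
\omega_t=\sqrt{\mathcal D(x_t)}+e^{-c_0t},\qquad\mathcal E_t=F_\infty-F(x_t)+C_2e^{-2c_0t}.
\]
For large $C_2$ and large $t$, \eqref{eq:Fdot} gives $-\dot{\mathcal E}_t\ge\omega_t^2/4$. So $\mathcal E_t$ is positive and decreases to zero.

The \L ojasiewicz inequality \cite{Loj} states that, near any point $x'$, an analytic function satisfies $|F-F(x')|^\vartheta\le C|\nabla F|$ for some $C$ and some $\vartheta\in(\frac12,1)$. Cover the compact set $\mathcal K_1\cap\{F=F_\infty\}$ by finitely many such neighborhoods and take the largest exponent. For large $t$ we get $\mathcal E_t^\vartheta\le C_0\omega_t$, and therefore
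\[
|\dot x_t|\le C_0\omega_t\le-C_0\frac{\dd}{\dd t}\mathcal E_t^{1-\vartheta},\qquad\dot{\mathcal E}_t\le-C_0^{-1}\mathcal E_t^{2\vartheta}.
\]
Thus $x_t$ has a limit $x_\infty$, and $|x_t-x_\infty|\le C_0\mathcal E_t^{1-\vartheta}\le C_0t^{-(1-\vartheta)/(2\vartheta-1)}$. Since $\mathcal D(x_t)$ is integrable at infinity, $\mathcal D(x_\infty)=0$. The coupling in the proof of Theorem \ref{thm:main} gives the bound on $W_2$.
\end{proof}

For quadratic $f$, the only steady state is $q^*$ by \cite[Proposition 2.3]{LL}. That proposition assumes that the dynamics converges, and case (a) proves this for every admissible initial law. Case (b) includes any bounded measurable residual on a bounded domain, with zero weight outside the domain.

\subsection{Finitely many walkers}

The particle scheme applies \eqref{eq:euler} to $N_w$ walkers with independent noises, and evaluates $a$ at their empirical measure. The walkers start as independent samples of $\rho_0$. In this subsection, subscripts count steps, and $\hat m_k,\hat V_k$ are the unweighted empirical mean and covariance.

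\begin{proposition}\label{prop:walkers}
In the setting of Theorem \ref{thm:main}, let $\tau>0$ and suppose that $\E e^{c|z_0|^2}<\infty$ for some $c>0$. There is a constant $C_0$ with the following property. Let $n\ge2$ and $\beta\in(0,1)$ satisfy
\[
\varepsilon:=\sqrt{\log(n/\beta)/N_w}\le1/C_0 .
\]
Then, with probability at least $1-\beta$, the scheme is defined up to step $n$ and
\[
|\hat m_k-m_\infty|+\|\hat V_k-Q_\infty\|\le C_0\bigl((1-\tau\Lambda)^k+\varepsilon\bigr)\qquad\text{for all }k\le n .
\]
\end{proposition}

\begin{proof}
Let $z_k,\chi_k,a_k$ describe the mean-field solution. Given another sequence $a_j'=(A_j',b_j')$ with $A_j'$ symmetric, let $z_k'$ and $\chi_k'$ solve \eqref{eq:euler} and \eqref{eq:state} with these coefficients and with the same initial value and noise. Put $\Delta_k=\max_{j<k}|a_j'-a_j|$ and $\Delta_0=0$.

\emph{Stability.} We claim that, for all sufficiently small $\epsilon$ and all $k$,
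\begin{equation}\label{eq:stable}
\max_{j<k}|a_j'-a(\chi_j')|\le\epsilon\quad\Longrightarrow\quad\Delta_k+\max_{j\le k}|\chi_j'-\chi_j|\le C_3\epsilon .
\end{equation}
Let $\mathcal T$ be the one-step map of \eqref{eq:state} with coefficients $a(\chi)$. It is $C^1$ on $\{Q\succ0\}$. Inequality \eqref{eq:contract} holds at all states near $\chi_\infty$, so the derivative of $\mathcal T$ at $\chi_\infty$ has norm at most $1-\tau\Lambda$ with respect to $|\cdot|_*$. Hence $\mathcal T$ is a strict contraction on a ball around $\chi_\infty$. From some step $k_1$ on, $\chi_j$ lies in the concentric ball of half the radius. We have $\chi_0'=\chi_0$, and $\chi'_{j+1}=\mathcal T(\chi_j')+O(\epsilon)$ as long as $\chi_j'$ is close to $\chi_j$. These errors are amplified by a fixed factor during the first $k_1$ steps and are damped geometrically afterwards. This proves \eqref{eq:stable}.

\emph{Concentration.} Let $\mathcal F'$ consist of the set $\mathcal F$ from the proof of Lemma \ref{lem:rep} and the monomials of degree at most two. Each $\phi\in\mathcal F'$ has a bounded Hessian. Since $\chi_k$ is bounded, the vectors $z_k$ are uniformly sub-Gaussian. So the entries of
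\[
\phi(z_k),\qquad\nabla\phi(z_k),\qquad\nabla\phi(z_k)\,z_j^\top\qquad(\phi\in\mathcal F',\ j\le k\le n)
\]
are uniformly sub-exponential. Let $\hat\E$ be the average over the $N_w$ independent copies of the initial value and noise that drive the walkers. By Bernstein's inequality \cite[Section 2.8]{Ver}, each entry $\varphi$ satisfies $|(\hat\E-\E)\varphi|\le s$ except with probability $2e^{-c_0N_w\min\{s,s^2\}}$. There are at most $C_0n^2$ entries. Hence, on an event of probability at least $1-\beta$, all these deviations are at most $C_0\varepsilon$. We work on this event.

\emph{Uniformity in the coefficients.} Subtracting the two recursions gives
\[
z_{j+1}'-z_{j+1}=(I-\tau A_j')(z_j'-z_j)-\tau(A_j'-A_j)z_j+\tau(A_j'b_j'-A_jb_j).
\]
We have $\|I-\tau A_j\|\le1-\tau\Lambda$ for all but finitely many $j$. So, if $\Delta_k$ is below a fixed constant,
\[
z_k'-z_k=\sum_{j<k}(E_{jk}z_j+e_{jk}),\qquad\sum_{j<k}\bigl(\|E_{jk}\|+|e_{jk}|\bigr)\le C_0\Delta_k .
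\]
The matrices $E_{jk}$ and vectors $e_{jk}$ depend only on the coefficient sequences, so they are the same for all copies. Expand $\phi(z_k')$ to first order around $z_k$. The terms of order zero and one are controlled by the concentration event. Minkowski's inequality and $\hat\E|z_j|^2+\E|z_j|^2\le C_0$ bound the remainder. We obtain
\begin{equation}\label{eq:ulln}
\Bigl|\hat\E\phi(z_k')-\int\phi\,\dd\rho[\chi_k']\Bigr|\le C_4(\varepsilon+\Delta_k^2),\qquad\phi\in\mathcal F',\ k\le n .
\end{equation}
On our event this holds for all such sequences simultaneously. We may therefore take $a_j'$ to be the empirical coefficients, in which case the copies of $z_k'$ are the walkers.

\emph{Induction.} The vectors $(\int\phi\,\dd\rho_k)_{\phi\in\mathcal F}$, $k\ge0$, together with their limit form a compact set on which $S\succ0$. Near this set, $a$ is a Lipschitz function of the vector, with some constant $C_5$. Put $\epsilon=2C_4C_5\varepsilon$, and suppose that $a_j'$ is defined with $|a_j'-a(\chi_j')|\le\epsilon$ for all $j<k$. If $\varepsilon$ is below a constant independent of $k$, then \eqref{eq:stable} gives $\Delta_k^2\le\varepsilon$ and places $\chi_k'$ close to $\chi_k$. By \eqref{eq:ulln}, $a_k'$ is defined and $|a_k'-a(\chi_k')|\le\epsilon$. The induction therefore reaches $k=n$.

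Finally, apply \eqref{eq:ulln} to the monomials, and use \eqref{eq:stable} and $|\chi_k-\chi_\infty|\le C_0(1-\tau\Lambda)^k$.
\end{proof}

\subsection{Related methods}\label{sec:related}

Before turning to examples, we compare these results with the closest work. We are not aware of an earlier convergence theorem for \eqref{eq:sde} or \eqref{eq:euler} with a non-quadratic $f$.

Consensus-based sampling \cite{CHSV} places the weighted covariance in the noise, whereas CAS places its inverse in the drift. After matching temperatures, the two continuous-time dynamics have the same non-degenerate steady states. The closeness of such a state to the Laplace approximation was proved in \cite{CHSV} for $M=1$, together with local attraction. The covariance bound \eqref{eq:CR} also appears there for Gaussian laws. Mean-field limits on finite time intervals are proved in \cite{GHV}.

The closest global result is that of Fornasier, Huang, Klemenc and Malaspina \cite{FHKM}, who prove exponential convergence to a Gaussian steady state when $A$ is a fixed multiple of the identity. They need less regularity of $f$ than we do. Our result differs in two respects. (I) The matrix $A$ depends on the law and has no a priori lower bound, and the limit recovers the Hessian at the minimizer. (II) Their threshold for the inverse temperature is chosen after the initial law, while ours is common to all initial laws. Bianchi, Dragomir and Priser \cite{BDP} use condition (A2) and a quantitative Laplace principle to obtain long-time mean-field and particle bounds. They treat a scalar drift with a clipped consensus point and Gaussian initial data. The scalar form of the representation in Lemma \ref{lem:rep} appears in both papers, and a fixed-point argument based on Laplace's principle is used in \cite{CHSV,FHKM}.

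The link between tempered moment matching and critical points of R\'enyi divergences is known in variational inference \cite{Minka,GCE}. What Lemma \ref{lem:F} adds is the dissipation identity \eqref{eq:diss} for the CAS flow. The passage from such an identity to convergence is the classical argument of \L ojasiewicz \cite{Loj}.

\section{Examples}

\subsection{The Rastrigin function in any dimension}

The one-dimensional Rastrigin function is the first test problem in \cite{LL}. Consider its $M$-dimensional version as the negative residual,
\[
f(z)=\sum_{i=1}^M\bigl(z_i^2-\cos2\pi z_i\bigr),
\]
which has at least $3^M$ local minima. Conditions (A1)--(A3) hold with
\[
\mu=0,\quad\ell=2,\quad L=2+4\pi^2,\quad H=LI,\quad T=0,\quad L'=(2\pi)^4/6,
\]
and $\ell,L,L'$ do not depend on $M$. For fixed $\kappa_h$, a value of $\kappa_l$ polynomial in $M$ therefore suffices. From every admissible initial law, \eqref{eq:sde} converges at rate at least $L-K/\kappa_l$ to a Gaussian whose mean and covariance are within $K/\kappa_l$ of $0$ and $(\kappa_hL)^{-1}I$.

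\subsection{One-dimensional landscapes with spurious steady states}

The following landscapes show that the hypotheses on growth and temperature in Theorem \ref{thm:main} are needed.

\begin{proposition}\label{prop:counter}
Let $M=1$ and $\tau=0$.
\begin{itemize}
\item[(i)] There is a smooth $f$ with bounded $f''$, equal to $z^2/2$ near $0$ and satisfying $f(z)\ge cz^2/\log(2+|z|)$ for some $c>0$, for which \eqref{eq:sde} has infinitely many steady states for all $\kappa_l,\kappa_h>0$.
\item[(ii)] For all $\kappa_l,\kappa_h>0$, there is an $f$ satisfying (A1)--(A3) and (A2$'$) for which \eqref{eq:sde} has at least two steady states.
\end{itemize}
\end{proposition}

\begin{proof}
Take a smooth $\varphi:\R\to[0,1]$ that is supported in $(\frac12,\frac32)$ and equals one on $[\frac34,\frac54]$. Put $\mu_j=4^j$ and $\varphi_j(z)=\varphi(z/\mu_j)$. These functions have disjoint supports. For a set $\mathcal I$ of positive integers, let
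\[
f(z)=\Bigl(1-\sum_{j\in\mathcal I}\varphi_j(z)\Bigr)\frac{z^2}2+\sum_{j\in\mathcal I}\varphi_j(z)\Bigl(\frac{\mu_j^2}j+\frac{(z-\mu_j)^2}2\Bigr).
\]
By scaling, $f''$ is bounded, and $f$ satisfies the lower bound in (i).

Let $F_0$ be the function $F$ for the landscape $z^2/2$. By \eqref{eq:renyi} and the equality case of H\"older's inequality, $F_0$ has a strict global maximum at $(0,\kappa_h^{-1})$. For $j\in\mathcal I$, the function $f(\mu_j+z)-\mu_j^2/j$ equals $z^2/2$ for $|z|\le\mu_j/4$ and is at least $-\mu_j^2/j$ everywhere. Moreover, locally uniformly in $(m,Q)\in\Omega$,
\[
e^{\kappa_l\mu_j^2/j}\,\mathcal N(m,Q)\bigl(|z|>\mu_j/4\bigr)\to0\qquad(j\to\infty).
\]
Hence $F(\mu_j+m,Q)+\kappa_l\mu_j^2/j\to F_0(m,Q)$ locally uniformly, and uniformly over the sets $\mathcal I$ containing $j$. For large $j\in\mathcal I$, the function $F$ thus has a local maximum near $(\mu_j,\kappa_h^{-1})$. By Lemma \ref{lem:F}, it is a steady state. Taking $\mathcal I$ to be all positive integers proves (i).

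For (ii), take $\mathcal I=\{j\}$, so that (A1)--(A3) and (A2$'$) hold. Since $f\ge0$ and $f=z^2/2$ for $z\le\mu_j/2$, we also have $F\to F_0$ locally uniformly as $j\to\infty$. For large $j$ this gives a second steady state near $(0,\kappa_h^{-1})$.
\end{proof}

\section{Conclusions}

We proved that the maximization step of CAS finds the global max-residual point of a smooth, quadratically growing, non-convex landscape and recovers the curvature there. The temperature threshold is independent of the initial law, and the asymptotic rate agrees to leading order with that of the quadratic model. At arbitrary temperatures, the dynamics on a dissipative landscape still converges, but the limit may depend on the initial law.

The analysis has several limits. The constants $C_0$ are not tracked, so the polynomial dependence on the dimension applies to the threshold and the bias, and not to the transient time or the number of walkers. We also keep the surrogate fixed, assume exact residual values, and work on $\R^M$ without the moving averages used in \cite{LL}. Periodic collective variables, noisy mean forces and convergence of the outer minimax iteration are not covered here.

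\begin{thebibliography}{99}

\bibitem{BDP} P.~Bianchi, R.-A.~Dragomir, and V.~Priser, \emph{Consensus-based optimization beyond finite-time analysis}, arXiv:2509.12907, 2025.

\bibitem{CCTT} J.~A.~Carrillo, Y.-P.~Choi, C.~Totzeck, and O.~Tse, \emph{An analytical framework for consensus-based global optimization method}, Math. Models Methods Appl. Sci., 28 (2018), pp.~1037--1066.

\bibitem{CHSV} J.~A.~Carrillo, F.~Hoffmann, A.~M.~Stuart, and U.~Vaes, \emph{Consensus-based sampling}, Stud. Appl. Math., 148 (2022), pp.~1069--1140.

\bibitem{FHKM} M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina, \emph{From consensus-based optimization to evolution strategies: Proof of global convergence}, arXiv:2602.11677, 2026.

\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl, \emph{Consensus-based optimization methods converge globally}, SIAM J. Optim., 34 (2024); arXiv:2103.15130.

\bibitem{GHV} N.~J.~Gerber, F.~Hoffmann, and U.~Vaes, \emph{Mean-field limits for consensus-based optimization and sampling}, arXiv:2312.07373, 2023.

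\bibitem{GCE} T.~Guilmeau, E.~Chouzenoux, and V.~Elvira, \emph{Regularized R\'enyi divergence minimization through Bregman proximal gradient algorithms}, arXiv:2211.04776, 2022.

\bibitem{HKS} H.~Huang, H.~Kouhkouh, and L.~Sun, \emph{Faithful global convergence for the rescaled consensus-based optimization}, arXiv:2503.08578, 2025.

\bibitem{Loj} S.~\L ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, in Les \'Equations aux D\'eriv\'ees Partielles, CNRS, Paris, 1963, pp.~87--89.

\bibitem{LL} L.~Lyu and H.~Lei, \emph{Consensus-based adaptive sampling and approximation for high-dimensional energy landscapes}, arXiv:2311.05009.

\bibitem{Minka} T.~Minka, \emph{Divergence measures and message passing}, Tech. Report MSR-TR-2005-173, Microsoft Research, 2005.

\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

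\end{thebibliography}

\end{document}
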